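# WHITE NOISE EQUIVALENCE AND VARIANCE STABILIZATION FOR MIXTURES WITH VARYING MIXING PROPORTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Independent observations are drawn from mixtures of a fixed number $M$ of unknown densities on $[0,1]$, with known proportions that may change with each observation. The densities are bounded away from zero and lie in a Hölder ball of order $s>1/2$. We prove that the sample is asymptotically equivalent to a Gaussian white noise experiment if and only if the largest regularized leverage of the proportions tends to zero. Our bound on the Le Cam distance holds for every array of proportions, singular arrays included.

For proportions that approach a nondegenerate limit law fast enough, we then ask whether a pointwise transformation of the components reduces the problem to $M$ white noise channels. For $M=2$ it always does. For a finitely supported limit law it does if and only if the support splits into independent blocks of rank at most two. If $s>(M^2+M+1)/2$, then $M+1$ channels suffice for every such limit law, finitely supported or not.

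**Key words** Mixtures of components, varying mixing proportions, Le Cam distance, Gaussian white noise, variance stabilization, Hessian metric.

## 1. Introduction

In many studies the population to which a subject belongs is not recorded, although the probabilities of membership are known. The data are then independent random variables $X_1,\dots,X_N$, where $X_j$ has density

$$p_j(x)=w_j\cdot h(x)=\sum_{k=1}^M w_k(j)h_k(x). \tag{1.1}$$

The vector $h=(h_1,\dots,h_M)$ of component densities is unknown. The probability vectors $w_j=(w_1(j),\dots,w_M(j))^T$ are known, and we call $W=(w_1,\dots,w_N)$ the *design*.

Maiboroda [15] estimated the component distributions by weighted empirical measures. Pokhyl'ko [18, 19] studied linear and adaptive wavelet estimators of the densities. Prakasa Rao [20] treated their derivatives and bounded the $L_2$ and $L_\infty$ risks. Autin and Pouet [1] obtained minimax tests, and Fan et al. [6] recently studied demixing from grouped samples. Each of these works deals with a particular decision problem.

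For a sample from a single density $f$, one theorem covers all problems with bounded loss. Nussbaum [17] showed that such a sample is asymptotically equivalent to observing $\sqrt f$ in Gaussian white noise, if $f$ is bounded away from zero and has smoothness above $1/2$. Brown and Zhang [3] showed that this fails at smoothness $1/2$. Brown et al. [2] gave a constructive proof, and Ray and Schmidt-Hieber [21] found the order of the Le Cam distance. Jähnisch and Nussbaum [12] allowed the density to depend smoothly on the index of the observation. Grama and Nussbaum [8] treated regression models with a scalar parameter, where a variance stabilizing transformation replaces the square root. These results do not cover a general design in (1.1), since the $w_j$ may be distinct, irregular and nearly linearly dependent.

We answer two questions, for fixed $M$ and for components that are bounded away from zero and have Hölder smoothness $s>1/2$.

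*For which designs is the mixture asymptotically Gaussian?* Put

$$G=\sum_{j=1}^N w_jw_j^T,\qquad \lambda=\lambda(W)=\max_j\ w_j^T(G+\mathrm{Id})^{-1}w_j. \tag{1.2}$$

Theorem 5.1 bounds, by a power of $\lambda$, the Le Cam distance between the sample and the experiment

$$dY_j(x)=2\sqrt{p_j(x)}\,dx+dB_j(x),\qquad 0\le x\le1,\quad 1\le j\le N, \tag{1.3}$$

where the $B_j$ are independent Brownian motions. Nothing is assumed about the design. Theorem 5.2 shows that no Gaussian shift experiment approximates the sample unless $\lambda\to0$.

*What replaces the square root?* The full analogue of Nussbaum's theorem is a model

$$dY(x)=\sqrt N\,\Psi(h(x))\,dx+dB(x),\qquad Y(x)\in R^D, \tag{1.4}$$

with $D=M$, that is, with one channel for each unknown function. Suppose that the designs have a limit law $\mu$ in the sense of Definition 3.2. Theorem 6.2 gives an explicit $\Psi$ for every such $\mu$ when $M=2$. For general $M$ and finitely supported $\mu$, it shows that $M$ channels suffice exactly when the support lies in a union of independent subspaces of dimension at most two. It also shows that $M+1$ channels suffice for every $\mu$ when $s>(M^2+M+1)/2$.

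That covariance stabilizing maps may fail to exist in several dimensions was shown by Holland [9], and curvature is the classical obstruction. The new geometric step is Theorem 6.1, which determines all finite designs of zero curvature.

Sections 2 and 3 contain preliminaries. Section 4 gives a local approximation and Section 5 makes it global. Section 6 studies (1.4).

## 2. Preliminaries on Comparison of Experiments

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Let $\mathcal E=(P_h)$ and $\mathcal F=(Q_h)$ be experiments with a common parameter set.

**Definition 2.1.** The *deficiency* of $\mathcal E$ relative to $\mathcal F$ is $\inf_K\sup_h\|KP_h-Q_h\|$, where $K$ ranges over Markov kernels. The *Le Cam distance* $\Delta(\mathcal E,\mathcal F)$ is the larger of the two deficiencies.

The following facts are standard (cf. Le Cam and Yang [13]). The distance $\Delta$ is subadditive over independent products, and reduction to a sufficient statistic has distance zero. A *Gaussian shift* is the observation of a point $m(h)$ of a Hilbert space in standard white noise, the map $m$ being arbitrary. Two Gaussian shifts whose means have the same pairwise distances are equivalent. The total variation distance between two shifted laws is a continuous, strictly increasing function of the distance between the means, and does not exceed that distance.

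The first lemma is the localization device of Nussbaum [17].

**Lemma 2.1.** *Suppose that an experiment $\mathcal A$ admits an estimator $\hat h$, with finitely many values, such that $h\in\mathcal U(\hat h)$ with probability at least $1-\delta_1$ for every $h$. Suppose that the restrictions of $\mathcal E$ and $\mathcal F$ to each set $\mathcal U(h^0)$ are within distance $\delta_2$. Then $\Delta(\mathcal A\otimes\mathcal E,\mathcal A\otimes\mathcal F)\le\delta_1+\delta_2$.*

*Proof.* Keep the first observation, and apply to the second a kernel that is nearly optimal on $\mathcal U(\hat h)$. □

The next lemma is a known bound for Hellinger processes (cf. Jacod and Shiryaev [11], Chapter V).

**Lemma 2.2.** *Let $P,P'$ be laws of a finite sequence whose $i$-th term has conditional densities $k_i,k_i'$ given the past. Then*

$$\|P-P'\|^2\le4E_P\sum_i\int\Big(\sqrt{k_i}-\sqrt{k_i'}\Big)^2.$$

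*Proof.* Under $\bar P=(P+P')/2$, let $\pi_i$ be the posterior probability of $P$ after $i$ terms. This is a martingale, and its last value satisfies $\|P-P'\|=2E_{\bar P}|\pi_{\rm last}-1/2|$. With $\pi=\pi_{i-1}$, the $i$-th increment has conditional variance

$$\pi^2(1-\pi)^2\int\frac{(k_i-k_i')^2}{\pi k_i+(1-\pi)k_i'}\le\pi\int\frac{(k_i-k_i')^2}{k_i+k_i'}\le2\pi\int\Big(\sqrt{k_i}-\sqrt{k_i'}\Big)^2.$$

Sum over $i$ and use $2\pi_{i-1}\,d\bar P=dP$ on the past. □

**Lemma 2.3.** *Let $Z$ be a sum of independent centred random vectors in $R^d$, each of norm at most $a$. For every $y>0$, $Z$ can be coupled with a centred Gaussian vector $Z'$ of the same covariance so that*

$$P(|Z-Z'|>y)\le C_de^{-c_dy/a},$$

*where $C_d,c_d>0$ depend only on $d$.*

This is Theorem 1.1 of Zaitsev [24], combined with Strassen's coupling theorem. The covariance need not be invertible.

## 3. Hölder Classes and the Information Metric

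Fix $M\ge1$, $s>1/2$, $L>1$ and $0<b_0<1<b_1$. For $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$, let $\|f\|_{C^s}$ be the sum of $\max_{i\le m}\|f^{(i)}\|_\infty$ and the $\alpha$-Hölder constant of $f^{(m)}$.

**Definition 3.1.** The class $\mathcal H$ consists of the vectors $h$ of $M$ probability densities on $[0,1]$ with $b_0\le h_k\le b_1$ and $\|h_k\|_{C^s}\le L$ for all $k$.

All experiments below have parameter set $\mathcal H$. We write $\mathcal E_W$ for (1.1), $\mathcal G_W$ for (1.3) and $\mathcal N_N(\Psi)$ for (1.4). The experiments $\mathcal E_J$ and $\mathcal G_J$ retain only the indices $j\in J$. Put

$$\Theta=[b_0,b_1]^M,\qquad\sigma=\min(s,1),\qquad\beta=\frac{\sigma}{2\sigma+1}>\frac14.$$

In Sections 4 and 5, constants $C$ do not depend on $N$ or $W$.

**Definition 3.2.** Let $\mu$ be a probability measure on the simplex whose support spans $R^M$. Its *information metric* is

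$$g(\theta)=\int\frac{ww^T}{w\cdot\theta}\,\mu(dw),\qquad\theta\in(0,\infty)^M. \tag{3.1}$$

A sequence of designs *has limit law* $\mu$ if $g_N(\theta)=N^{-1}\sum_jw_jw_j^T/(w_j\cdot\theta)$ satisfies

$$\sup_{\theta\in\Theta}\|g_N(\theta)-g(\theta)\|=O(N^{-1/4}).$$

This holds almost surely when the $w_j$ are sampled independently from $\mu$. It also holds for regular designs such as $w_j=(j/N,1-j/N)^T$.

The metric $g$ is the Hessian of $\Phi(\theta)=\int(w\cdot\theta)\log(w\cdot\theta)\,d\mu$. Let subscripts on $\Phi$ denote partial derivatives, and let $(g^{pq})=g^{-1}$. By the curvature formula for Hessian metrics (cf. Totaro [22]), $g$ is flat if and only if

$$\sum_{p,q}g^{pq}\big(\Phi_{ijp}\Phi_{klq}-\Phi_{ikp}\Phi_{jlq}\big)=0\quad\text{for all }i,j,k,l. \tag{3.2}$$

By analyticity, flatness on one open set implies flatness on the whole cone where $w\cdot\theta>0$ for all $w$ in the support.

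**Definition 3.3.** A spanning set of vectors *splits* if the space is a direct sum $E_1\oplus\dots\oplus E_m$, with $\dim E_i\le2$, such that the set is contained in $E_1\cup\dots\cup E_m$. The law $\mu$ splits if its support does.

Every law splits when $M\le2$.

**Lemma 3.1.** *There is an injective map $\Psi:\Theta\to R^D$ with $(\nabla\Psi)^T\nabla\Psi=g$ in each of the following cases:*

*(i) $\Psi$ is smooth, and $D$ is a suitable integer depending only on $M$;*

*(ii) $M\ge2$, $D=M+1$ and $\Psi\in C^{1,\alpha}$, for any given $\alpha<1/(M^2+M+1)$.*

*Proof.* Extend $g$ from a neighbourhood of $\Theta$ to a smooth metric on the sphere $S^M$. Part (i) is then Nash's embedding theorem [16]. Cao and Székelyhidi [4] proved that a short embedding of a compact $M$-manifold in $R^{M+1}$ can be uniformly approximated by $C^{1,\alpha}$ isometric embeddings, for $\alpha$ as in (ii). A small multiple of the standard embedding of $S^M$ is short. □

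## 4. Gaussian Approximation Near Known Components

Fix $h^0\in\mathcal H$, a set $J$ of $n$ indices, and $0<\rho\le1/2$. Let $p_j^0=w_j\cdot h^0$. In this section $h$ ranges over

$$\mathcal U=\{h\in\mathcal H:\|p_j-p_j^0\|_\infty\le\rho\text{ for all }j\in J\}.$$

We use dyadic splitting, as in [2], and coupling of likelihood ratios, as in [8, 17]. At each split we condition on *which* observations have reached the interval. The remaining coupling problem has dimension $2M$, however irregular the design is.

Let $P_j,P_j^0$ be the laws with densities $p_j,p_j^0$. Let $A$ be a dyadic interval of length $2^{-k}$, with halves $A',A''$. Define

$$q_j=\frac{P_j(A')}{P_j(A)},\qquad q_j^0=\frac{P_j^0(A')}{P_j^0(A)},\qquad v_j=q_j^0(1-q_j^0),\qquad\tau=\tau_k=\min(\rho,2^{-k\sigma}),$$

and

$$d_j=\frac{P_j(A)}{P_j^0(A)}\,\frac{q_j-q_j^0}{\sqrt{v_j}}=\sqrt{v_j}\left(\frac{P_j(A')}{P_j^0(A')}-\frac{P_j(A'')}{P_j^0(A'')}\right). \tag{4.1}$$

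The numbers $q_j$ and $q_j^0$ are bounded away from $0$ and $1$.

**Lemma 4.1.** *We have $d_j=z_j\cdot t$ for $j\in J$, where $z_j\in R^{2M}$ does not depend on $h$, the vector $t=t_A(h)$ does not depend on $j$, and $|z_j|\le C$, $|t|\le C\tau$.*

*Proof.* Among the $w_j$, $j\in J$, choose a basis $(w_{j_a})$ of their span with maximal volume. By Cramer's rule, every $w_j$ has a coordinate vector $c_j$ with entries in $[-1,1]$. Let $F=(p_{j_a}-p^0_{j_a})_a$, so that $p_j-p_j^0=c_j\cdot F$. Then $|F|\le C\rho$, and $F$ is $\sigma$-Hölder with a bounded constant.

Let $F',F''$ and $\pi_j',\pi_j''$ be the averages of $F$ and of $p_j^0$ over $A',A''$. By (4.1) we may take

$$z_j=\sqrt{v_j}\left(\frac{c_j}{\pi_j'},\ 2^{k\sigma}\Big(\frac1{\pi_j'}-\frac1{\pi_j''}\Big)c_j\right),\qquad t=\big(F'-F'',\ 2^{-k\sigma}F''\big),$$

padded with zeros if necessary. □

Let $S\subset J$ satisfy $m:=2^{-k}|S|\le2\tau^{-2}$, and put $V=\sum_{j\in S}P_j^0(A)z_jz_j^T$. For $R\subset S$, let $\varepsilon_j$, $j\in R$, be independent Bernoulli variables with means $q_j^0$. Let $\zeta$ be standard normal in $R^{2M}$. Consider the likelihood ratios

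$$\Lambda=\prod_{j\in R}\Big(\frac{q_j}{q_j^0}\Big)^{\varepsilon_j}\Big(\frac{1-q_j}{1-q_j^0}\Big)^{1-\varepsilon_j},\qquad\Lambda'=\exp\big(t^TV^{1/2}\zeta-\tfrac12t^TVt\big).$$

**Lemma 4.2.** *For each $R$ there is a coupling of $(\varepsilon_j)$ and $\zeta$, not depending on $h$, with the following property. Put $H^2(R,h)=E(\sqrt\Lambda-\sqrt{\Lambda'})^2$. For the random set $R=\{j\in S:X_j\in A\}$,*

$$E_hH^2(R,h)\le C\tau^2\big(\log^2(1/\tau)+\rho^2m\big). \tag{4.2}$$

*Proof.* First fix $R$. Put $\xi_j=(\varepsilon_j-q_j^0)/\sqrt{v_j}$, $Z=\sum_R\xi_jz_j$ and $\hat V=\sum_Rz_jz_j^T$. By Lemma 2.3 we can choose the coupling so that

$$P\big(|Z-\hat V^{1/2}\zeta|>C\log(1/\tau)\big)\le\tau^4. \tag{4.3}$$

Define $\Lambda''$ like $\Lambda'$, with $\hat V$ in place of $V$.

We have $\Lambda=\prod_R(1+\tilde d_j\xi_j)$, where $\tilde d_j=(q_j-q_j^0)/\sqrt{v_j}=d_j(1+O(\rho))$. The factors are bounded away from zero. Moreover,

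$$\log\Lambda-\log\Lambda''=t\cdot(Z-\hat V^{1/2}\zeta)+\sum_R\eta_j,\qquad\eta_j=\log(1+\tilde d_j\xi_j)-d_j\xi_j+\tfrac12d_j^2.$$

Since $\tau\le\rho$, Taylor's formula gives $|\eta_j|\le C\rho\tau$ and $|E\eta_j|\le C\rho\tau^2$. By independence,

$$\Big\|\sum_R\eta_j\Big\|_4\le C\rho\big(\tau|R|^{1/2}+\tau^2|R|\big).$$

Both $E\Lambda^2$ and $E\Lambda''^2$ are at most $e^{C\tau^2|R|}$. On the exceptional event in (4.3), use $(\sqrt x-\sqrt y)^2\le x+y$. Off that event, use $(\sqrt x-\sqrt y)^2\le(x+y)(\log x-\log y)^2$. The Cauchy–Schwarz inequality then gives

$$E(\sqrt\Lambda-\sqrt{\Lambda''})^2\le Ce^{C\tau^2|R|}\,\tau^2\big(\log^2(1/\tau)+\rho^2|R|\big). \tag{4.4}$$

Under $h$, the variable $|R|$ is a sum of independent indicators, with mean at most $b_1m\le C\tau^{-2}$. Hence $E_he^{C\tau^2|R|}\le C'$ and $E_h|R|e^{C\tau^2|R|}\le C'm$. The expectation of (4.4) therefore satisfies the bound in (4.2).

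It remains to compare the two Gaussian ratios. With $\|\cdot\|_F$ the Frobenius norm,

$$E(\sqrt{\Lambda'}-\sqrt{\Lambda''})^2\le C\tau^2\|\hat V^{1/2}-V^{1/2}\|_F^2.$$

We work on the range of $V$, which contains that of $\hat V$. There, as in Eldan et al. [5],

$$\|\hat V^{1/2}-V^{1/2}\|_F\le\|(\hat V-V)V^{-1/2}\|_F. \tag{4.5}$$

Indeed, if $\hat Vu=a^2u$ and $Vu'=b^2u'$ with $a,b\ge0$, then $u^T(\hat V-V)u'=(a+b)\,u^T(\hat V^{1/2}-V^{1/2})u'$. Summing squares over the two eigenbases gives (4.5).

The mean square of the right side of (4.5) is a variance plus a squared bias. The variance is at most

$$\sum_{j\in S}P_j(A)|z_j|^2z_j^TV^{-1}z_j\le C\operatorname{tr}(V^{-1}V)\le C.$$

Also $E_h\hat V-V=V^{1/2}TV^{1/2}$ with $\|T\|\le C\rho$, so the squared bias is at most $C\rho^2\operatorname{tr}V\le C\rho^2m$. This proves (4.2). □

**Lemma 4.3.** *On the parameter set $\mathcal U$,*

$$\Delta^2(\mathcal E_J,\mathcal G_J)\le C\big(\rho^{2-1/\sigma}+n\rho^4\big)\log^3(1/\rho). \tag{4.6}$$

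*Proof.* By Taylor's formula, $\mathcal G_J$ is within $C\sqrt n\rho^2$ of the Gaussian shift $\mathcal L$ with mean $((p_j-p_j^0)/\sqrt{p_j^0})_{j\in J}$. Expand its $j$-th coordinate in the orthonormal basis formed by $\sqrt{p_j^0}$ and the functions

$$\sqrt{p_j^0}\ \frac{1_{A'}-q_j^01_A}{\sqrt{P_j^0(A)v_j}},\qquad A\text{ dyadic}.$$

The coefficients are $0$ and $\sqrt{P_j^0(A)}\,d_j$.

At level $k$, divide $J$ into at most $1+n2^{-k}\tau_k^2$ groups $S$, each of size at most $\lceil2^k\tau_k^{-2}\rceil$. By Lemma 4.1, $\mathcal L$ is equivalent to the product, over all pairs $(A,S)$, of the shifts $N(V^{1/2}t_A(h),\mathrm{Id})$.

Keep only the levels $k<K$ in $\mathcal L$. In $\mathcal E_J$, record only the dyadic interval of length $2^{-K}$ containing each $X_j$. By the Hölder condition, each reduction changes the experiment by at most $Cn2^{-K\sigma}$. As $K$ is arbitrary, it suffices to bound the distance between the reduced experiments uniformly in $K$.

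Order the pairs $(A,S)$ by level, and construct a law $Q$ step by step. At step $(A,S)$, the past determines $R=\{j\in S:X_j\in A\}$. Draw $((\varepsilon_j),\zeta)$ from the coupling of Lemma 4.2, and send $X_j$ to $A'$ if $\varepsilon_j=1$ and to $A''$ otherwise. Under $Q$, the recorded intervals have their law under $h^0$. The vectors $\zeta$ are independent and standard normal, since each is standard normal given the past.

Let $Q_h$ and $Q_h'$ have densities $\prod\Lambda$ and $\prod\Lambda'$ with respect to $Q$. The first density depends only on the recorded intervals, and the second only on the $\zeta$'s. By sufficiency, $(Q_h)$ and $(Q_h')$ are equivalent to the two reduced experiments. Under $Q_h$, every set $R$ has the law used in (4.2). Lemma 2.2 therefore gives

$$\|Q_h-Q_h'\|^2\le C\sum_{k\ge0}\Big[(2^k+n\tau_k^2)\tau_k^2\log^2(1/\tau_k)+n\rho^2\tau_k^2\Big].$$

Divide the sum at $2^k=\rho^{-1/\sigma}$. Since $2\sigma>1$, it is bounded by the right side of (4.6). □

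## 5. Gaussian Approximation of a Mixture with Varying Mixing Proportions

An ill-conditioned design determines different linear combinations of the components with different accuracies. We need a preliminary estimator that respects this, in both experiments.

For a set $J$ of indices, let $e_1,\dots,e_M$ be orthonormal eigenvectors of $G_J=\sum_{j\in J}w_jw_j^T$, with eigenvalues $n_1,\dots,n_M$. Put $\nu_a=n_a+1$.

**Lemma 5.1.** *Let $0<\delta<1$. Each of $\mathcal E_J$ and $\mathcal G_J$ admits an estimator $\hat h$, with finitely many values in $\mathcal H$, such that with probability at least $1-C\delta$,*

$$\|e_a\cdot(\hat h-h)\|_\infty\le r_a:=C\nu_a^{-\beta}\log(3\nu_a/\delta),\qquad1\le a\le M. \tag{5.1}$$

*Proof.* The bound is automatic when $n_a\le1$. For every other $a$, divide $[0,1]$ into $K_a=\lceil\nu_a^{1/(2\sigma+1)}\rceil$ equal intervals $A$, and put $T_a=\log(3\nu_a/\delta)$. By the Hölder condition, it suffices to bound the averages of $e_a\cdot(\hat h-h)$ over these intervals.

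In $\mathcal E_J$ we use the Haar case of the weighted estimator of [18, 20],

$$\frac{K_a}{n_a}\sum_{j\in J}(w_j\cdot e_a)1_A(X_j).$$

It is unbiased for the average of $e_a\cdot h$ over $A$. Its variance and its summands are bounded by $CK_a/n_a\le C\nu_a^{-2\beta}$. By Bernstein's inequality, all these statistics are within $CT_a\nu_a^{-\beta}$ of their means with probability at least $1-C\delta$. Choose $\hat h$, from a sufficiently fine finite net of $\mathcal H$, to agree with them within twice this tolerance. If there is no such point, choose it arbitrarily.

In $\mathcal G_J$ the drift is not linear in $h$, and we use a minimum distance estimator in the manner of Yatracos [23]. For $h'\in\mathcal H$, put

$$U_{a,A}(h')=\sum_{j\in J}(w_j\cdot e_a)\int_A\sqrt{w_j\cdot h'}\ dY_j.$$

The centred process has variance at most $Cn_a/K_a$. Its canonical distance is at most $C(n_a/K_a)^{1/2}\|h'-h''\|_\infty$. The $\epsilon$-entropy of $\mathcal H$ in the uniform norm is $O(\epsilon^{-1/\sigma})$, and $1/\sigma<2$. Dudley's bound and Gaussian concentration (cf. Giné and Nickl [7]) give, with probability at least $1-C\delta$,

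$$\sup_{h'}|U_{a,A}(h')-E_hU_{a,A}(h')|\le CT_a(n_a/K_a)^{1/2}\quad\text{for all }a,A. \tag{5.2}$$

Choose $\hat h$ from a fine finite net so that (5.2) holds with $\hat h$ in place of $h$ and with twice the constant. Then $E_hU_{a,A}(h')-E_{\hat h}U_{a,A}(h')$ is bounded by three times the right side of (5.2), for every $h'$. The sum of its values at $h'=h$ and $h'=\hat h$ equals

$$2\sum_{j\in J}(w_j\cdot e_a)\int_A\big(\sqrt{p_j}+\sqrt{\hat p_j}\big)\big(\sqrt{p_j}-\sqrt{\hat p_j}\big)=2n_a\int_Ae_a\cdot(h-\hat h),$$

where $\hat p_j=w_j\cdot\hat h$. So the average over $A$ is at most $CT_a(K_a/n_a)^{1/2}$ in absolute value. □

**Theorem 5.1.** *Let $s>1/2$ and $0<\gamma<(2\sigma-1)/(4\sigma+2)$. There is a constant $C=C(M,s,L,b_0,b_1,\gamma)$ such that, for every $N$ and every design $W$,*

$$\Delta(\mathcal E_W,\mathcal G_W)\le C\lambda(W)^\gamma. \tag{5.3}$$

*Proof.* We may assume that $\lambda$ is small. Put $u_j=(G+\mathrm{Id})^{-1/2}w_j$. For independent random signs,

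$$E\Big\|\sum_j\pm u_ju_j^T\Big\|_F^2=\sum_j|u_j|^4\le M\lambda\le\frac14.$$

Some choice of signs therefore divides the indices into sets $J_1,J_2$ with

$$G_{J_i}+\mathrm{Id}\succeq\tfrac14(G+\mathrm{Id}),\qquad i=1,2. \tag{5.4}$$

Apply Lemma 5.1 to $J_1$ with $\delta=\lambda$. Let $\mathcal U(h^0)$ consist of the $h\in\mathcal H$ with $\|e_a\cdot(h-h^0)\|_\infty\le r_a$ for all $a$. On this set,

$$\|p_j-p_j^0\|_\infty\le\rho_j:=\sum_a|w_j\cdot e_a|\,r_a.$$

By (5.4) and the Cauchy–Schwarz inequality,

$$\sum_{j=1}^N(w_j\cdot e_a)^2\le4\nu_a,\qquad(w_j\cdot e_a)^2\le\min(1,4\lambda\nu_a). \tag{5.5}$$

Fix a small $\epsilon>0$ and put $q=1/(\beta-\epsilon)$, so that $2+1/\sigma<q<4$. We have $r_a\le C\lambda^{-\epsilon}\nu_a^{-1/q}$. The second bound in (5.5) gives $|w_j\cdot e_a|\le(4\lambda\nu_a)^{1/q}$. Consequently

$$\max_j\rho_j\le C\lambda^{\beta-2\epsilon},\qquad\sum_j\rho_j^q\le C\lambda^{-4\epsilon}. \tag{5.6}$$

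Divide $J_2$ into the classes $\{j:2^{-l-1}<\rho_j\le2^{-l}\}$. By (5.6), class $l$ has at most $C\lambda^{-4\epsilon}2^{lq}$ members, and it is empty unless $2^{-l}\le C\lambda^{\beta-2\epsilon}$. Apply Lemma 4.3 to each class, noting that $4-q<2-1/\sigma$. On $\mathcal U(h^0)$ we obtain

$$\Delta(\mathcal E_{J_2},\mathcal G_{J_2})\le C\lambda^{-2\epsilon}\sum_l2^{-l(4-q)/2}\,l^{3/2}\le C\lambda^{(\beta-2\epsilon)(4-q)/2-2\epsilon}\log^{3/2}(1/\lambda),$$

the sum being over nonempty classes. As $\epsilon\to0$, the exponent tends to $(4\beta-1)/2=(2\sigma-1)/(4\sigma+2)$. For small $\epsilon$, Lemma 2.1 thus gives

$$\Delta(\mathcal E_{J_1}\otimes\mathcal E_{J_2},\ \mathcal E_{J_1}\otimes\mathcal G_{J_2})\le C\lambda^\gamma.$$

Now exchange the roles of $J_1$ and $J_2$, taking the preliminary estimator from $\mathcal G_{J_2}$. The same argument replaces $\mathcal E_{J_1}$ by $\mathcal G_{J_1}$. □

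The converse follows Huber's argument [10] for the leverage condition in linear regression.

**Theorem 5.2.** *Let $(W_N)$ be a sequence of designs. If $\Delta(\mathcal E_{W_N},\mathcal F_N)\to0$ for some Gaussian shifts $\mathcal F_N$ indexed by $\mathcal H$, then $\lambda(W_N)\to0$.*

*Proof.* Suppose that $\lambda$ tends to a positive limit along a subsequence. Let $j_0$ attain the maximum in (1.2), and put $u=\lambda^{-1/2}(G+\mathrm{Id})^{-1}w_{j_0}$. Then

$$|u|^2+\sum_j(w_j\cdot u)^2=1,\qquad w_{j_0}\cdot u=\sqrt\lambda.$$

For a small fixed $\epsilon$, both $h^0=\mathbf 1=(1,\dots,1)$ and $h^1(x)=\mathbf 1+\epsilon u\cos2\pi x$ belong to $\mathcal H$. Their log likelihood ratio is

$$\sum_j\log\big(1+\epsilon(w_j\cdot u)\cos2\pi X_j\big).$$

Under $h^0$, the term $j_0$ and the sum of the other terms are independent, with bounded means and variances. Along a further subsequence they converge jointly in law. The limit of the term $j_0$ is bounded and not constant.

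Asymptotically equivalent binary experiments have the same limit laws of likelihood ratios [13]. In $\mathcal F_N$ the log likelihood ratio is normal, so the sum of the two limits is normal. By Cramér's decomposition theorem each limit is normal, which is a contradiction. □

**Remark 5.1.** The risk bounds of [20] involve weight vectors $\mathbf a_\ell$ with $\langle\mathbf a_\ell,\mathbf a_\ell\rangle_N/N=(G^{-1})_{\ell\ell}$. By convexity, $\lambda\le\max_\ell(G^{-1})_{\ell\ell}$. Equivalence on $\mathcal H$ therefore holds whenever those bounds give consistency for all components.

Every decision rule with a loss in $[0,1]$ can be carried between (1.1) and (1.3) at a cost of at most $C\lambda^\gamma$. This covers estimation of $h_\ell^{(d)}$, $d<s$, under truncated and arbitrarily rescaled $L_p$ loss, as well as tests and confidence bands.

**Remark 5.2.** Invertibility of $G$ is not needed. If the $w_j$ alternate between two vectors, then $\lambda\le1/\lfloor N/2\rfloor$, however close the two vectors are. For $M=1$ we have $\lambda=1/(N+1)$. In that case, for $s\le1$, the limiting exponent in Theorem 5.1 is the exact one found in [21].

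## 6. Variance Stabilization and the Number of Channels

Throughout this section the designs have a limit law $\mu$. Then $\lambda=O(1/N)$, so Theorem 5.1 applies. Constants may now depend on the sequence of designs and on $\Psi$.

**Lemma 6.1.** *Let $\Psi:\Theta\to R^D$ be injective and of class $C^{1,\alpha}$, $0<\alpha\le1$, with $(\nabla\Psi)^T\nabla\Psi=g$. If $2s\alpha>1$, then $\Delta(\mathcal E_W,\mathcal N_N(\Psi))\to0$.*

*Proof.* It suffices to compare $\mathcal N_N(\Psi)$ with $\mathcal G_W=\mathcal N_N(\Psi_W)$, where $\Psi_W(\theta)=(2\sqrt{w_j\cdot\theta/N})_{j\le N}$. We have $(\nabla\Psi_W)^T\nabla\Psi_W=g_N$, and $\nabla\Psi_W$ is Lipschitz uniformly in $N$. Either experiment is equivalent to any fixed number of independent copies of itself, with the drift multiplied by a constant.

We first show that, in either experiment, $h$ can be estimated in the uniform norm to within

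$$r=CN^{-s/(2s+1)}\log N,$$

with probability tending to one uniformly on $\mathcal H$. An initial error $O(N^{-1/4})$ is attainable in $\mathcal G_W$ by Lemma 5.1. It is attainable in $\mathcal N_N(\Psi)$ by local averaging, since $\Psi(h)$ is $\sigma$-Hölder and $\Psi$ is bi-Lipschitz.

Suppose that $h^0\in\mathcal H$ has error at most $\epsilon$. In an independent copy, subtract the drift at $h^0$, and apply the bounded left inverse of the Jacobian at $h^0(x)$. This gives an observation of $h-h^0+O(\epsilon^{1+\alpha})$ in Gaussian noise of level $O(N^{-1/2})$.

Apply a linear wavelet estimator on $[0,1]$, of regularity above $s$, at resolution $2^l\asymp N^{1/(2s+1)}$. Its projection operator is bounded on $L_\infty$, its bias on $h-h^0$ is $O(2^{-ls})$, and its stochastic error is $O_P((l2^l/N)^{1/2})$; see [7]. After projection on a fine finite net of $\mathcal H$, the new error is at most $C(r+\epsilon^{1+\alpha})$. A fixed number of such steps reaches the order $r$.

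Now restrict to $\|h-h^0\|_\infty\le r$, and put $f=h-h^0$. Linearizing the drifts changes the two experiments by $O(\sqrt Nr^{1+\alpha})$, which tends to zero because $2s\alpha>1$. By comparison of pairwise distances, the linearized experiments are equivalent to the shifts with means

$$\sqrt N\,g_N(h^0)^{1/2}f\qquad\text{and}\qquad\sqrt N\,g(h^0)^{1/2}f.$$

These means differ by $O(N^{1/4}r)=o(1)$. Write each experiment as two independent copies and apply Lemma 2.1 twice. □

The converse requires no regularity of the transformation, which may even depend on $N$.

**Lemma 6.2.** *Let $\Psi_N:\Theta\to R^D$ be bounded Borel maps with $\Delta(\mathcal E_W,\mathcal N_N(\Psi_N))\to0$. Then $D\ge M$. If $D=M$, then $g$ is flat.*

*Proof.* By Theorem 5.1, the Gaussian shifts $\mathcal G_W$ and $\mathcal N_N(\Psi_N)$ are asymptotically equivalent. Their pairwise total variation distances thus differ by $o(1)$. So do the distances between their means, uniformly over pairs whose distance in $\mathcal G_W$ is bounded.

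Take smooth functions $\chi,\psi$ of integral zero, with $\chi=1$ on $[0,1/2]$ and $\psi$ supported there. For $\theta$ in a small cube around $\mathbf 1$, bounded $u$ and large $N$, the vectors

$$h^\pm=\mathbf 1+(\theta-\mathbf 1)\chi\pm\frac{u\psi}{2\sqrt N}$$

belong to $\mathcal H$. Comparing their distances in the two experiments gives, uniformly,

$$N\int\Big|\Psi_N\Big(\theta+\frac{u\psi}{2\sqrt N}\Big)-\Psi_N\Big(\theta-\frac{u\psi}{2\sqrt N}\Big)\Big|^2dx\to u^Tg(\theta)u\int\psi^2. \tag{6.1}$$

Choose $\psi$ equal to $1$ on one interval and to $-1$ on another. Form a second function by lengthening both intervals equally, keeping the transitions unchanged. Subtracting the two versions of (6.1) removes the transitions. On a slightly smaller cube, and for bounded $u,u'$, we obtain

$$|y(u)-y(u')|^2=(u-u')^Tg(\theta)(u-u')+o(1),$$

where $y(u)=\sqrt N\big(\Psi_N(\theta+u/\sqrt N)-\Psi_N(\theta)\big)$.

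By polarization, $y(u)\cdot y(u')=u^Tg(\theta)u'+o(1)$. Let the columns of $F_\theta$ be the values of $y$ at the coordinate vectors. Then $F_\theta^TF_\theta=g(\theta)+o(1)$ and $y(u)=F_\theta u+o(1)$. In particular $D\ge M$.

Let $D=M$, and let $\tilde\Psi_N$ be a mollification of $\Psi_N$ at scale $N^{-1/2}$. Then $\nabla\tilde\Psi_N(\theta)=F_\theta+o(1)$ uniformly. The Jacobian determinant is continuous and does not vanish, so after a reflection it is positive.

We finish with the rigidity argument used by Lewicka and Pakzad [14]. After translations, a subsequence of $\tilde\Psi_N$ converges uniformly to a Lipschitz map $\Psi$, and the gradients converge weakly to $F=\nabla\Psi$. Convexity gives $F^TF\preceq g$ almost everywhere. Weak continuity of Jacobians gives $\det F=\sqrt{\det g}$. Together these force $F^TF=g$.

The cofactor matrix of $F$ is then $\sqrt{\det g}\,Fg^{-1}$, and the rows of the cofactor matrix of a gradient are divergence free. Thus every coordinate of $\Psi$ is weakly harmonic for $g$, and hence smooth. So $\Psi$ is a smooth local isometry into $R^M$, and $g$ is flat. □

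**Lemma 6.3.** *If $\mu$ splits, there is a smooth injective map $\Psi:(0,\infty)^M\to R^M$ with $(\nabla\Psi)^T\nabla\Psi=g$.*

*Proof.* First let $M=2$. Write $w=(\omega,1-\omega)^T$, let $\bar\omega$ be the mean of $\omega$, and put

$$\ell=\bar\omega\theta_1+(1-\bar\omega)\theta_2,\qquad z=\frac{\theta_1-\theta_2}{\ell},\qquad I(z)=\int\frac{(\omega-\bar\omega)^2}{1+z(\omega-\bar\omega)}\,d\mu.$$

Since $w\cdot\theta=\ell(1+z(\omega-\bar\omega))$, we have $g=d\ell^2/\ell+\ell I(z)\,dz^2$. This is the Euclidean metric in polar coordinates for the map

$$\Psi(\theta)=2\sqrt\ell\,\big(\cos\varphi(z),\ \sin\varphi(z)\big),\qquad\varphi(z)=\frac12\int_0^z\sqrt{I(y)}\,dy. \tag{6.2}$$

The variable $z$ ranges over $(z_-,z_+)$, with $z_-=-1/(1-\bar\omega)$ and $z_+=1/\bar\omega$. The integrand defining $I$ is convex in $\omega$. Hence $I(z)$ is at most its value for a Bernoulli law of mean $\bar\omega$, which is $1/((z_+-z)(z-z_-))$. The strictly increasing function $\varphi$ therefore varies by at most $\pi/2$, and $\Psi$ is injective.

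In general, a two-dimensional block lies on a segment with end points $v_1,v_2$ in the simplex. For it, use (6.2) in the variables $(v_1\cdot\theta,v_2\cdot\theta)$. For a one-dimensional block $\{v\}$, use $2\sqrt{v\cdot\theta}$. Multiply each map by the square root of the mass of its block, and combine them. The linear forms involved are a coordinate system on $R^M$, so the combined map is injective. □

The classification of flat designs rests on the following fact about rational functions.

**Lemma 6.4.** *Let $n\ge3$. Let $\omega_1,\dots,\omega_n$ be distinct real numbers, and let $\pi_r>0$ satisfy $\sum\pi_r=1$ and $\sum\pi_r\omega_r=0$. For real $c_r$, put*

$$I(z)=\sum_r\frac{\pi_r\omega_r^2}{1+\omega_rz},\qquad f(z)=\sum_r\frac{c_r}{1+\omega_rz}.$$

*If $f''=2(I'f'/I+If)$, then $f\equiv0$.*

*Proof.* As a function of $1/z$, the sum $zI(z)=\sum\pi_r\omega_r^2/(1/z+\omega_r)$ has nonzero imaginary part off the real axis, and negative derivative on it. Since also $I(0)>0$, all complex zeros of $I$ are simple.

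Suppose that $f\not\equiv0$, and put $P=f/I$ and $Q=f'/I^2$. The equation says that $Q'=2P$. Every pole of $f$ is simple and is a pole of $I$, so $P$ has at most simple poles. The derivative of a rational function has no simple pole. Hence $P$ and $Q$ are polynomials. With $U=1/I$, we also have

$$Q=P'U-PU'. \tag{6.3}$$

At infinity $U\sim-z^2/\pi^*$, where $\pi^*=\sum_{\omega_r\ne0}\pi_r\in(0,1]$. Let $k=\deg P$. Comparing the coefficients of $z^{k+1}$ in (6.3) gives

$$(2-k)(k+1)=2\pi^*.$$

Therefore $k\le1$ and $\pi^*=1$. It follows that $I$ has $n$ poles and $n-2\ge1$ zeros. At such a zero, $U$ has a simple pole and $P$ vanishes to order at most one. The right side of (6.3) then has a pole, which is impossible. □

**Theorem 6.1.** *Suppose that $\mu$ has finite support spanning $R^M$. Its information metric is flat if and only if $\mu$ splits.*

*Proof.* One direction is Lemma 6.3. For the other, replace each support point $w$ by $v=\mu(\{w\})w$. Then $g$ is the Hessian of

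$$\Phi(\theta)=\sum_{v\in\mathcal V}(v\cdot\theta)\log(v\cdot\theta).$$

Here $\mathcal V$ is a finite spanning set of pairwise nonproportional vectors in an open half-space. Call any such set a *configuration*. We prove by induction on the dimension that flat configurations split. There is nothing to prove in dimension at most two.

*Step 1. Contraction along an extreme ray.* Let $a\in\mathcal V$ generate an extreme ray of the cone spanned by $\mathcal V$. Choose linear coordinates $\theta=(t,\eta)$ with $t=a\cdot\theta$. For $v\ne a$, write

$$v\cdot\theta=x_vt+y_v\cdot\eta.$$

Since $a$ is extreme, the $y_v$ lie in an open half-space of $R^{M-1}$. Put two vectors in the same *class* if their $y_v$ are proportional. For a class $r$, let $y_r=\sum_{v\in r}y_v$ and $x_r=\sum_{v\in r}x_v$. The $y_r$ form a configuration, which we denote by $\mathcal V/a$.

For $\eta$ with all $y_r\cdot\eta>0$ and for small $t>0$, we have a convergent expansion

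$$\Phi=t\log t+\Phi^0(\eta)+t\phi_1(\eta)+\tfrac12t^2\phi_2(\eta)+\cdots.$$

The Hessian $g_0$ of $\Phi^0$ is the metric of $\mathcal V/a$, and

$$\nabla\phi_1=\sum_r\frac{x_ry_r}{y_r\cdot\eta},\qquad\phi_2=\sum_{v\ne a}\frac{x_v^2}{y_v\cdot\eta}. \tag{6.4}$$

Use the index $0$ for $t$ and the indices $i,k,p,q$ for $\eta$, and sum over repeated indices. Block inversion gives

$$g^{00}=t+O(t^2),\qquad g^{pq}=g_0^{pq}+O(t),\qquad g^{0p}=-g^{00}\big(g_0^{pq}+O(t)\big)\Phi_{0q}. \tag{6.5}$$

The only unbounded third derivative is $\Phi_{000}=-t^{-2}+O(1)$. Let $t\to0$ in those equations (3.2) whose four free indices belong to $\eta$. We find that $g_0$ is flat. By induction, $\mathcal V/a$ is a direct sum of single vectors and of planar blocks with at least three vectors each.

*Step 2. The first order.* Consider (3.2) with free indices $(0,0,i,k)$. By (6.5), the coefficient of $1/t$ gives

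$$\partial_i\partial_k\phi_1=\Phi^0_{ikp}\,g_0^{pq}\,\partial_q\phi_1.$$

This says that the vector $c=g_0^{-1}\nabla\phi_1$ is constant. Replace the coordinate $\eta$ by $\eta+tc$. Then $x_v$ becomes $x_v-y_v\cdot c$, and $\nabla\phi_1$ becomes zero. The poles in (6.4) are distinct, so now $x_r=0$ for every class.

In a class with one member, $x_v=0$. In a class with several members the $x_v$ are not all zero, because the members are not proportional. Therefore

$$\phi_2=\sum_r\frac{\kappa_r}{y_r\cdot\eta}, \tag{6.6}$$

where $\kappa_r\ge0$, and $\kappa_r>0$ exactly when class $r$ has several members.

*Step 3. The second order.* In the new coordinates,

$$\Phi_{0q}=t\,\partial_q\phi_2+O(t^2),\qquad\Phi_{0ik}=t\,\partial_i\partial_k\phi_2+O(t^2),\qquad\Phi_{00q}=\partial_q\phi_2+O(t).$$

Put $T_{ik}=\Phi^0_{ikp}g_0^{pq}\partial_q\phi_2$, and return to the same equation (3.2). The terms containing $\Phi_{000}$ tend to $-\partial_i\partial_k\phi_2+T_{ik}$. The terms $\Phi_{00q}g^{qp}\Phi_{ikp}$ tend to $T_{ik}$. All other terms are $O(t)$. Hence

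$$\partial_i\partial_k\phi_2=2\,\Phi^0_{ikp}\,g_0^{pq}\,\partial_q\phi_2. \tag{6.7}$$

Both $\Phi^0$ and $\phi_2$ are sums over the blocks of $\mathcal V/a$, so (6.7) holds in each block separately.

Consider a planar block. In its variables, choose $\eta^*$ in the positive cone with $\sum y_r\cdot\eta^*=1$, and $u\ne0$ with $\sum y_r\cdot u=0$. Along $\eta=\eta^*+zu$ we have $y_r\cdot\eta=\pi_r(1+\omega_rz)$, with $\pi_r,\omega_r$ as in Lemma 6.4. Let $f(z)$ be the contribution of the block to $\phi_2$.

The vectors $\eta$ and $u$ are $g_0$-orthogonal, with squared lengths $1$ and $I(z)$. The third derivative of $\Phi^0$ equals $I'$ at $(u,u,u)$ and $-I$ at $(u,u,\eta)$. The derivative of $\phi_2$ equals $f'$ along $u$ and $-f$ along $\eta$. So (6.7) becomes $f''=2(I'f'/I+If)$, and Lemma 6.4 gives $f\equiv0$. In view of (6.6), we have proved the following for every extreme $a$:

(∗) *A class with several members is a one-dimensional direct summand of $\mathcal V/a$.*

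*Step 4. Conclusion.* Let $m$ be the number of classes with several members. The vectors in all other classes have $x_v=0$. By (∗), $\mathcal V$ is thus the direct sum of blocks of dimension at most two and of one further block. That block consists of $a$ and the $m$ classes, and has dimension $m+1$. It remains to show that $m\le1$.

Suppose that $m\ge2$. Two of these classes span, together with $a$, distinct planes $\Pi_1$ and $\Pi_2$. Each plane contains at least three vectors of $\mathcal V$. By (∗), some linear form vanishes on $\Pi_1$ and is positive on all vectors of $\mathcal V$ outside $\Pi_1$. So $\Pi_1$ cuts out a face of the cone, and the second extreme vector $a'$ of this face is extreme in $\mathcal V$.

In $\mathcal V/a'$, the vectors of $\mathcal V\cap\Pi_1$ other than $a'$ form one class. This class has several members and contains $a$. The plane $\Pi_2$ does not contain $a'$, so it projects injectively. The class of $a$ therefore lies in the span of two other classes, and is not a direct summand. This contradicts (∗) for $a'$. □

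We say that *$D$ channels suffice* if $\Delta(\mathcal E_W,\mathcal N_N(\Psi_N))\to0$ for some bounded Borel maps $\Psi_N:\Theta\to R^D$.

**Theorem 6.2.** *Let $s>1/2$, and suppose that the designs have limit law $\mu$.*

*(i) If $\mu$ splits, then $M$ channels suffice. For $M=2$ this is always the case, with the map (6.2).*

*(ii) Fewer than $M$ channels never suffice. If $M$ channels suffice, then $g$ is flat.*

*(iii) If $\mu$ has finite support, then $M$ channels suffice if and only if $\mu$ splits.*

*(iv) For every $\mu$, a number of channels depending only on $M$ suffices. If $s>(M^2+M+1)/2$, then $M+1$ channels suffice.*

*In (i) and (iv) the map can be chosen independently of $N$.*

*Proof.* Part (i) follows from Lemmas 6.1 and 6.3, and part (ii) is Lemma 6.2. Part (iii) then follows from Theorem 6.1.

For (iv), the case $M=1$ is covered by (i). Otherwise combine Lemmas 3.1 and 6.1. When $s>(M^2+M+1)/2$, one can choose $\alpha$ with $1/(2s)<\alpha<1/(M^2+M+1)$. □

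**Remark 6.1.** For the design $w_j=(j/N,1-j/N)^T$, formula (6.2) applies with

$$\ell=\frac{\theta_1+\theta_2}2,\qquad I(z)=z^{-3}\Big(\log\frac{2+z}{2-z}-z\Big).$$

For $M=3$, take four groups of equal size: a pure sample from each population, and a sample from their equal mixture. This design does not split, so three channels never suffice.

**Remark 6.2.** Part (ii) also settles the usual continuous designs. Let $M\ge3$, and let $c$ and $T$ be the second and third central moment tensors of $\mu$, acting on centred linear functions. At $\theta=\mathbf 1$, condition (3.2) requires the four-tensor $c\otimes c+Tc^{-1}T$ to be fully symmetric. The tensor $c\otimes c$ is not fully symmetric. Hence no centrally symmetric $\mu$ is flat.

For a Dirichlet law with total parameter $\alpha_0>0$, the four-tensor is proportional to

$$c_0\otimes c_0+\frac{4(\alpha_0+1)}{(\alpha_0+2)^2}\,T_0c_0^{-1}T_0.$$

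Here $c_0,T_0$ belong to the law on the vertices with the same mean, which is flat. The displayed coefficient is less than one, so the Dirichlet law is not flat. For all these designs the least number of channels is exactly $M+1$ when $s>(M^2+M+1)/2$.

**Remark 6.3.** Two questions are not settled here. We do not know whether a flat law with infinite support must split. For a law that is not flat, we do not know whether $M+1$ channels suffice throughout $1/2<s\le(M^2+M+1)/2$. By Lemma 6.1, any improvement of the exponent in Lemma 3.1(ii) shortens this range.
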